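\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\title{\textbf{The Limits of Information Borrowing for Cox Regression\\ in Randomized Trials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary outcome can sharpen the estimate of a treatment log-hazard ratio $\beta$ by helping to estimate the baseline covariate effect. We ask how large this gain can be in a randomized trial, and show that it has a ceiling that depends only on the hazard ratio $\theta=e^\beta$ and the allocation. Under equal allocation and $1/2\le\theta\le2$, even exact knowledge of the covariate effect multiplies asymptotic precision by at most $1+(\theta-1)^2/(6\theta)$. This holds for every covariate distribution, covariate effect and baseline hazard, and for all censoring that does not depend on treatment. At $\theta=0.65$ the best possible gain lies between $2.8\%$ and $3.2\%$. Without censoring, the ceiling is exactly $1+6\beta^2\Var(Z)/\pi^2$ for a normally distributed treatment variable $Z$. The same formula holds for two equal arms with error $O(\beta^6)$. Covariate-dependent censoring raises the constant $6/\pi^2$, but by less than $3\%$. The proofs use Hardy operators to remove the covariate term from the projection that defines the information bound.
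\end{abstract}

\noindent\textbf{Keywords:}
auxiliary outcome; Hardy operator; information borrowing; randomized trial; semiparametric efficiency.

\section{Introduction}
\label{sec:intro}

Trials with a survival endpoint usually record other outcomes as well, and these may depend on baseline characteristics in much the same way as the hazard does. \citet{wang2026} exploit this by fitting a Cox model jointly with a regression for an auxiliary outcome and penalizing the difference between the two covariate effects. When the effects agree, they prove that the asymptotic variance of the treatment estimator cannot increase. An investigator deciding whether to accept the risk of bias needs to know more. How much can the variance decrease, with the best possible auxiliary outcome in the most favorable population?

Earlier work addresses neighboring questions. The value of a parametric model for the baseline hazard was studied by \citet{kalbfleisch1974}, \citet{efron1977} and \citet{oakes1977}. The information bound with an unknown covariate effect was expressed as a projection onto a sum of two spaces by \citet{sasieni1992} and \citet{huang1999}. This projection generally has no closed form. Recent papers transfer Cox parameters between populations \citep{zheng2026}, adjust marginal analyses for a prognostic score \citep{zhou2026}, and use surrogates to recover information lost to censoring \citep{mukhin2026}. \citet{zhuang2026} bound the gain from predictions in semi-supervised Cox regression by quantities that depend on the underlying distribution. We know of no earlier bound on the value of the covariate effect that is uniform over populations.

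Let $T$ be the event time, $Z$ the randomized treatment, and $X$ the baseline covariates. The model is
\begin{equation}
\lambda(t\mid Z,X)=\lambda_0(t)\exp\{\beta Z+f(X)\}.
\label{eq:cox}
\end{equation}
If $\beta=0$, treatment and covariates stay independent in every risk set, and it is well known that estimating $f$ has no first-order cost. If $\beta\ne0$, high-risk participants leave one arm faster than the other. The resulting imbalance is the only source of gain from borrowing, and one might expect a strong prognostic effect to make the gain large.

We show that it cannot. For two equal arms we give explicit bounds that determine the largest possible gain to about one percentage point for all hazard ratios between $1/2$ and $2$. We then identify the sharp constant in the absence of censoring, and show how little censoring can change it. The lower bound in these results is approached by the estimator of \citet{wang2026} itself.

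Section~\ref{sec:model} defines the efficiency ceiling, and Section~\ref{sec:theory} states the bounds. Section~\ref{sec:numbers} compares them with reported gains. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:trunc} a lemma used to handle censoring.

\section{Model and efficiency ceiling}
\label{sec:model}

\subsection{Outcome model and information}

Let $C\in[0,\infty]$ be the censoring time, which includes any analysis horizon, and put $\Delta=\ind(T\le C)$. The covariates may take values in any measurable space, and $f$ is any measurable real function. We take $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$ to be finite, with $\Lambda_0(\infty)=\infty$.

\begin{assumption}[Randomization and censoring]
\label{ass:rand}
The scalar $Z$ has variance $v\in(0,\infty)$ and is independent of $(X,C)$. Moreover, $T\perp C\mid(Z,X)$ and $d=\Pp(\Delta=1)>0$.
\end{assumption}

This assumption is in force throughout. It allows censoring to depend on $X$ in any way. Write $S=\Lambda_0(T)$ and $\norm{\xi}^2=\E(\Delta\xi^2)$, and define
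\begin{equation}
A=\inf_a\norm{Z-a(S)}^2,
\qquad
I=\inf_{a,h}\norm{Z-a(S)-h(X)}^2.
\label{eq:AI}
\end{equation}
The infima are over functions of finite norm or, equivalently by density, over bounded functions. Under the usual regularity conditions, $1/A$ is the efficiency bound for $\beta$ when $f$ is known \citep{begun1983}, and $1/I$ is the bound when $f$ is unknown \citep{sasieni1992,huang1999}. Our theorems use only the definitions in \eqref{eq:AI}.

\subsection{Borrowing from an auxiliary outcome}
\label{sec:borrow}

\citet{wang2026} observe $Y=\alpha Z+f(X)+\varepsilon$ and represent $f$ in a fixed basis. Let $(s_\beta,s_T)$ be the Cox scores for $\beta$ and the basis coefficients, and let $s_Y$ be the auxiliary score after profiling out $\alpha$. Under their Assumptions 1--5, the stacked score $s$ has covariance
\[
\mathcal B=
\begin{pmatrix}A&\mathsf C&0\\ \mathsf C^\top&\mathsf D&0\\0&0&\mathsf E\end{pmatrix},
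\]
where $\mathsf E$ is positive definite and proportional to $1/\Var(\varepsilon)$. They show that the estimator with penalty $\lambda$ has as its influence function the first coordinate of $\mathcal A_\lambda^{-1}s$. Here $\mathcal A_\lambda-\mathcal B$ is the Hessian of the penalty, whose first row and column vanish. By their Theorem 2 and Appendix B, the asymptotic variance $V_\lambda$ satisfies
\begin{equation}
V_\lambda\le V_0=(A-\mathsf C\mathsf D^{-1}\mathsf C^\top)^{-1},
\qquad
\lim_{\lambda\to\infty}V_\lambda=\{A-\mathsf C(\mathsf D+\mathsf E)^{-1}\mathsf C^\top\}^{-1}.
\label{eq:wang}
\end{equation}

\begin{proposition}
\label{prop:link}
In this setting, $1/A\le V_\lambda\le V_0\le1/I$ for every $\lambda\ge0$. More generally, suppose the conditional law of the auxiliary data given the observed survival data, treatments and covariates does not involve $(\beta,\lambda_0)$. Then every regular estimator of $\beta$ has asymptotic variance at least $1/A$.
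\end{proposition}

Thus $A/I$ bounds the relative efficiency of any method that uses auxiliary data to learn $f$, including an external sample of unlimited size. Outcomes that predict an individual's event time beyond $(Z,X)$ act through a different mechanism and are not covered.

\subsection{The ceiling and a lower bound}

Fix $\beta$ and the law of $Z$. A \emph{design} is a choice of $f$, $\lambda_0$ and the law of $(X,C)$. Define
\[
\cE(\beta)=\sup_{\text{all designs}}\frac AI,
\qquad
\cE_0(\beta)=\sup_{\text{designs with }C=\infty}\frac AI,
\]
and put
\[
\zeta=\frac{\pi^2}6,
\qquad
\kappa=\frac{v\beta^2}{\zeta}.
\]

\begin{proposition}
\label{prop:lower}
For every $\beta$, $\cE(\beta)\ge\cE_0(\beta)\ge1+\kappa$. If $Z$ is binary, every number below $1+\kappa$ is exceeded by $V_0/V_\lambda$ in some model of Section~\ref{sec:borrow} with one bounded covariate and a finite horizon.
\end{proposition}

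The factor $1+\kappa$ is the familiar price of estimating the shape parameter in an uncensored Weibull regression. It arises here when $f(X)$ is widely dispersed. The main task is to show that no other design does appreciably better.

The condition on censoring cannot be dropped. Take $\beta=0$, $f=0$, and independent fair coins $Z$ and $X$. Censor participants with $Z\ne X$ at time zero with probability $1-\epsilon$, and censor no one else. Then $A=d/4\ge1/8$, whereas $I\le\norm{Z-X}^2=\epsilon/2$.

\section{Bounds on the efficiency gain}
\label{sec:theory}

\subsection{A comparison inequality}

To bound $A/I$, we convert each additive approximation $a(S)+h(X)$ of $Z$ into a function of $S$ alone that fits almost as well. For $k\ge1$, define the Hardy operator
\[
H_kb(t)=k\int_0^1y^{k-1}b(ty)\,dy.
\]
Call a measurable $b$ \emph{moderate} if $|b(t)|/(1+t+|\log t|)$ is bounded. Call $w$ an \emph{exponential weight} if it is a finite positive combination of functions $e^{-\varrho t}$ with $\varrho>0$.

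The map $b\mapsto b-H_kb$ annihilates constants, so it removes $h(X)$. It also commutes with rescaling of time, so it acts in the same way at every value of $f(X)$. The next lemma shows that it is a contraction.

\begin{lemma}
\label{lem:hardy}
Let $b$ be moderate, let $w$ be an exponential weight, and put $x=H_kb$. For $0<r\le\infty$,
\[
\int_0^r\{b^2-(b-x)^2\}w\,dt\ \ge\ \frac1k\int_0^rx^2\{(k-1)w-tw'\}\,dt.
\]
\end{lemma}

This is the classical integration by parts behind Hardy's inequality; see \citet{brown1965} for $k=1$. Related operators were brought into survival analysis by \citet{ritov1988} and \citet{efron1990}.

Now let $Z$ be Bernoulli$(p)$, with $q=1-p$ and $\theta=e^\beta$. The standardized time $U=e^{f(X)}S$ has density $w$ and regression function $\delta$ given by
\[
w(u)=qe^{-u}+p\theta e^{-\theta u},
\qquad
\delta(u)=\E(Z\mid U=u)=p\theta e^{-\theta u}/w(u).
\]
Neither depends on the design. Put
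\[
J=\norm{Z-\delta(U)}^2,
\qquad
\Gamma=\inf_a\norm{\delta(U)-a(S)}^2.
\]

\begin{lemma}
\label{lem:compare}
We have $A=J+\Gamma$ and $I\ge J$. For all $k\ge1$, $\rho\in[0,1)$ and $c\in\mathbb R$,
\begin{equation}
I\ge J+(1-\rho)^2\Gamma-\E\{\Delta R(U)\},
\qquad
R=\frac{k\{(1-\rho)\delta-\rho u\delta'/k-c\}^2}{k-1-uw'/w}.
\label{eq:compare}
\end{equation}
The same statements hold after an affine recoding of $Z$ or a rescaling of $U$.
\end{lemma}

\subsection{Equal allocation}

\begin{theorem}
\label{thm:explicit}
Let $Z$ be Bernoulli$(1/2)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\beta$, $\cE(\beta)\le1+(\theta-1)^2/(4\theta)$.
\item If $1/2\le\theta\le2$, then
\[
1+\frac{3\beta^2}{2\pi^2}\ \le\ \cE(\beta)\ \le\ 1+\frac{(\theta-1)^2}{6\theta}.
\]
\item As $|\beta|\to\infty$, $\cE_0(\beta)$ is of exact order $e^{|\beta|}/|\beta|$.
\end{enumerate}
\end{theorem}

The upper bounds involve neither the strength of the covariates nor the amount of censoring. Part (iii) shows that large gains are possible, but only for extreme treatment effects.

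\subsection{The sharp constant}

To reach the constant in Proposition~\ref{prop:lower}, we mix Hardy operators of all orders. With $\gamma$ denoting Euler's constant, define
\[
H=\sum_{k=1}^\infty\frac{H_k}{\zeta k^2},
\qquad
\ell(t)=\frac{\log t+\gamma}{\zeta}.
\]
The weights sum to one, so $H$ fixes constants. If $W$ is standard exponential, then $\E\ell(W)=0$ and $\E\ell(W)^2=\E\{(W-1)\ell(W)\}=1/\zeta$.

\begin{lemma}
\label{lem:mixture}
Let $b$ be moderate.
\begin{enumerate}[label=(\alph*)]
\item For every $\varrho>0$,
\[
\int_0^\infty\ell(\varrho t)b(t)e^{-\varrho t}\,dt=\int_0^\infty(\varrho t-1)Hb(t)e^{-\varrho t}\,dt.
\]
\item For every exponential weight $w$,
\[
\int_0^\infty\{b^2-(b-Hb)^2\}w\ \ge\ \frac1{12}\max\left\{\int_0^\infty(Hb)^2w,\ \int_0^\infty(H_1b)^2w\right\}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:sharp}
\begin{enumerate}[label=(\roman*)]
\item If $Z$ is normal, then $\cE_0(\beta)=1+6v\beta^2/\pi^2$ for every $\beta$.
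\item If $Z$ is Bernoulli$(p)$, then, as $\beta\to0$,
\[
\cE_0(\beta)=1+\frac{6}{\pi^2}pq\beta^2+O(\beta^4).
\]
For $p=1/2$ the remainder is $O(\beta^6)$.
\item Let $Z$ be Bernoulli$(p)$. Consider the designs in which $C$ is independent of $X$ and $\Pp\{\Lambda_0(C)>s\}$ is a mixture of the functions $e^{-\nu s}$, $\nu\ge0$. The supremum of $A/I$ over these designs is $1+6pq\beta^2/\pi^2+O(|\beta|^3)$.
\end{enumerate}
\end{theorem}

The supremum is taken before the limit, so the design may vary with $\beta$. By Theorem~\ref{thm:explicit}(iii), the exact formula in part (i) does not extend to all $\beta$ for two equal arms.

\subsection{Covariate-dependent censoring}

The constant $6/\pi^2=0.6079\ldots$ does not hold under arbitrary censoring, but it very nearly does.

\begin{theorem}
\label{thm:cens}
If $Z$ is Bernoulli$(p)$ with $0<p<1$, then
\[
0.608<\liminf_{\beta\to0}\frac{\cE(\beta)-1}{pq\beta^2}
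\le\limsup_{\beta\to0}\frac{\cE(\beta)-1}{pq\beta^2}<0.626.
\]
\end{theorem}

We have not located the constant within this interval. Nor have we determined whether $6/\pi^2$ remains sharp for all censoring that is independent of $X$, such as a common administrative cutoff. The upper bounds in Theorems~\ref{thm:explicit} and \ref{thm:cens} do cover that case.

\section{Numerical illustration}
\label{sec:numbers}

Table~\ref{tab:bounds} evaluates Theorem~\ref{thm:explicit}(ii). At a hazard ratio of $0.8$, a perfect auxiliary outcome is asymptotically worth less than a $1\%$ increase in enrollment.

\begin{table}[ht]
\centering
\caption{Bounds on the largest asymptotic relative efficiency under equal allocation.}
\label{tab:bounds}
\small
\begin{tabular}{lrrrrrr}
\toprule
Hazard ratio&0.90&0.80&0.70&0.65&0.60&0.50\\
\midrule
Lower bound&1.0017&1.0076&1.0193&1.0282&1.0397&1.0730\\
Upper bound&1.0019&1.0083&1.0214&1.0314&1.0444&1.0833\\
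\bottomrule
\end{tabular}
\end{table}

The simulations of \citet{wang2026} use equal allocation, independent censoring and $\theta=0.65$. For complete pooling, their Table 1 reports relative efficiencies of $1.058$ and $1.081$ at $n=300$. Both exceed the ceiling. The excess must therefore reflect finite-sample effects or Monte Carlo error, and it cannot persist as $n$ grows. The corresponding values at $n=600$ are $1.016$ and $1.033$. Borrowing may well be useful when there are few events per covariate parameter, but that benefit is not described by the first-order variance.

\appendix
\section{Proofs of the main results}
\label{app:proofs}

Given $(Z,X,C)$, the variable $S$ is exponential with rate $e^{\beta Z+f(X)}$. Hence, for any law of $Z$, the pair $(Z,U)$ is independent of $(X,C)$, and $W=e^{\beta Z}U$ is standard exponential and independent of $(Z,X,C)$. Almost surely,
\begin{equation}
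\Delta=\ind(U\le r),
\qquad
r=e^{f(X)}\Lambda_0(C).
\label{eq:r}
\end{equation}
If $\beta=0$, then $Z$ is independent of $(S,X,\Delta)$ and $A=I=vd$. We assume $\beta\ne0$ where needed.

\subsection*{Proof of Proposition~\ref{prop:link}}
\begin{proof}
Let $\psi$ be the first coordinate of $\mathcal A_\lambda^{-1}s$. The matrices $\mathcal A_\lambda$ and $\mathcal B$ have the same first column, so $\Cov(\psi,s_\beta)=1$. The Cauchy--Schwarz inequality gives $V_\lambda A\ge1$. The Schur complement $1/V_0$ is the second infimum in \eqref{eq:AI} with $h$ restricted to the span of the basis. Hence $1/V_0\ge I$.

For the last assertion, fix $f$ and a bounded $a$. Consider the submodel with parameters $\beta+\epsilon$ and $\lambda_0(t)\exp[-\epsilon a\{\Lambda_0(t)\}]$. The auxiliary data do not enter its likelihood ratios, and its Fisher information at $\epsilon=0$ is $\norm{Z-a(S)}^2$. By the convolution theorem, the reciprocal of this number bounds the asymptotic variance of a regular estimator from below. Now minimize over $a$.
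\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Take $\Lambda_0(t)=t$, $C=\infty$, $f(x)=x$, and $X$ uniform on $[-x_0,x_0]$. Then
\[
\log S+X=\log U=\log W-\beta Z,
\qquad \Var(\log W)=\zeta.
\]
Linear regression of $Z$ on this additive function gives
\begin{equation}
I\le v-\frac{v^2\beta^2}{\zeta+v\beta^2}=\frac v{1+\kappa}.
\label{eq:regress}
\end{equation}
Since $\log S=\log U-X$, the total variation distance between the laws of $(Z,\log S)$ and $(Z,-X)$ is at most $\E\min\{1,|\log U|/(2x_0)\}$. This tends to zero as $x_0\to\infty$. Hence $\E(Z\mid S)\to\E Z$ in $L_2$, by truncation if $Z$ is unbounded. Therefore $A\to v$, which proves the first assertion.

For the second, fix a large $x_0$, use the basis $\{x\}$, and censor at $\tau$. Let $Y=X+\varepsilon$ with independent normal errors. The regression function used in \eqref{eq:regress} shows that $1/V_0\le v/(1+\kappa)$ for every $\tau$. Also, $A=\E\{\ind(S\le\tau)\Var(Z\mid S)\}$ tends to its uncensored value as $\tau\to\infty$. Finally, \eqref{eq:wang} gives $V_\lambda\to1/A$ when first $\lambda\to\infty$ and then $\Var(\varepsilon)\to0$.
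\end{proof}

\subsection*{Proof of Lemma~\ref{lem:hardy}}
\begin{proof}
The function $x$ is moderate, with a bound that is uniform in $k$. It is locally absolutely continuous and satisfies $b=x+tx'/k$ almost everywhere. Thus $b^2-(b-x)^2=x^2+t(x^2)'/k$. Multiply by $w$ and integrate the last term by parts. The boundary term $tx^2w/k$ vanishes at zero and at infinity, and is nonnegative at finite $r$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Because $\E(Z\mid U,X,C)=\delta(U)$, every function $\phi$ of $(S,X)$ satisfies
\begin{equation}
\norm{Z-\phi}^2=J+\norm{\delta(U)-\phi}^2.
\label{eq:pyth}
\end{equation}
This gives $A=J+\Gamma$ and $I\ge J$.

Fix bounded $a$ and $h$, and condition on $(X,C)$. Define the following functions of $u$:
\[
\phi=a(e^{-f(X)}u)+h(X),\qquad B=\rho\delta+c,\qquad
b=\phi-B-\frac{uB'}k,\qquad N=\delta-B-\frac{uB'}k.
\]
Then $x=H_kb=H_k\phi-B$. With $z=\phi-H_k\phi$, we have $\delta-\phi=N-b$ and $\delta-B-z=N-(b-x)$. Therefore
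\[
(\delta-\phi)^2-(\delta-B-z)^2=b^2-(b-x)^2-2Nx.
\]
Put $\Omega=(k-1-uw'/w)/k>0$, so that $R=N^2/\Omega$. With $r$ as in \eqref{eq:r}, Lemma~\ref{lem:hardy} gives
\[
\int_0^r\{(\delta-\phi)^2-(\delta-B-z)^2\}w
\ge\int_0^r(\Omega x^2-2Nx)w\ge-\int_0^rRw.
\]
Now $z(U)=(a-H_ka)(S)$ is the same function of $S$ for every $(X,C)$. Averaging over $(X,C)$ therefore yields
\begin{align*}
\norm{\delta(U)-a(S)-h(X)}^2
&\ge\norm{(1-\rho)\delta(U)-c-(a-H_ka)(S)}^2-\E\{\Delta R(U)\}\\
&\ge(1-\rho)^2\Gamma-\E\{\Delta R(U)\}.
\end{align*}
Together with \eqref{eq:pyth}, this proves \eqref{eq:compare}. The argument does not depend on the coding of $Z$ or the scale of $U$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:explicit}}
\begin{proof}
For (i) and (ii), put $\eta=|\theta-1|/(\theta+1)$. Recode $Z$ as $\pm1$ and rescale $U$ so that its conditional rate is $1+\eta Z$. The ratio $A/I$ is unchanged. Now
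\[
\delta(u)=\tanh(|\beta|/2-\eta u),
\qquad
\delta'=-\eta(1-\delta^2),
\qquad
w'=-(1+\eta\delta)w.
\]
The function $\delta$ decreases from $\eta$ to $-1$. Write $D=\eta-\delta$, $P=1-\delta^2$ and $m_j=\E\,\delta(U)^j$, so that $m_1=0$. With $Q=\norm{\delta(U)}^2$, we have $J=d-Q$ and $\Gamma\le Q$.

\emph{Moments.} Using $D/(1-\eta\delta)=\tanh(\eta u)$, differentiation gives
\[
(D^2w)'=(\eta^2-\delta^2)(1-\eta\delta)w,
\qquad
\left(\frac{D^2w}{1-\eta\delta}\right)'=\{\eta^2-\delta^2-\eta^2P\tanh^2(\eta u)\}w.
\]
Both derivatives integrate to zero over $(0,\infty)$. Hence
\begin{equation}
m_2=\eta^2-\mu\eta^4,\qquad m_3=-\mu\eta^3,
\qquad
\mu=\int_0^\infty\left\{\frac{\tanh(\eta u)}\eta\right\}^2Pw\,du>0.
\label{eq:moments}
\end{equation}
Moreover,
\[
Pw=\frac{(1-\eta^2)e^{-u}}{\cosh(\eta u)-\eta\sinh(\eta u)}
=\frac{e^{-u}}{\int_0^\infty\cosh\{\eta(u-t)\}e^{-t}\,dt}.
\]
Both this function and $\tanh(\eta u)/\eta$ decrease in $\eta$, so $\mu$ does too. At $\eta=1/3$, which corresponds to $\theta=2$,
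\[
1-m_2=\int_0^\infty\frac{4e^{-2t}}{1+2e^{-t}}\,dt=2-\log3,
\qquad
\mu=90-81\log3=1.012\ldots.
\]
Thus $\mu>1$ whenever $\eta\le1/3$.

\emph{Part (i).} We have $\delta(0)^2=\eta^2$ and $m_2\le\eta^2$. Lemma~\ref{lem:trunc}(a) in Appendix~\ref{app:trunc} gives $Q\le\eta^2d$. Hence $I\ge J\ge(1-\eta^2)d$, while $A\le d$. Finally, $1/(1-\eta^2)=1+(\theta-1)^2/(4\theta)$.

\emph{Part (ii).} The lower bound is Proposition~\ref{prop:lower}. For the upper bound, $\eta\le1/3$. Apply Lemma~\ref{lem:compare} with $k=1$, $\rho=1/3$ and $c=2\eta/3$. With $y=D/(\eta u)$,
\[
R=\frac{(2D-\eta uP)^2}{9u(1+\eta\delta)}
=\frac{\eta D}{9(1+\eta\delta)}\cdot\frac{(2y-P)^2}{y}.
\]
Since $\eta u=\int_\delta^\eta(1-t^2)^{-1}dt$, the number $y$ is the harmonic mean of $1-t^2$ over $[\delta,\eta]$. It lies between the minimum and the arithmetic mean, so
\[
\frac P2\le\min(P,1-\eta^2)\le y\le1-\frac{\eta^2+\eta\delta+\delta^2}3\le1-\frac{\delta^2}4.
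\]
The map $y\mapsto(2y-P)^2/y$ increases for $y\ge P/2$. Therefore
\[
\frac{(2y-P)^2}y\le\frac{(1+\delta^2/2)^2}{1-\delta^2/4}\le1+2\delta^2,
\]
where the last step is equivalent to $\delta^4\le\delta^2$. Put $\alpha=(2+\eta^2)/(1-\eta)\le19/6$. Then
\[
\frac{1+2\delta^2}{1+\eta\delta}
=1-\eta\delta+\frac{(2+\eta^2)\delta^2}{1+\eta\delta}
\le1-\eta\delta+\alpha\delta^2.
\]
It follows that $\frac59\delta^2+R\le\Phi(\delta)$, where
\[
9\Phi(t)=5t^2+\eta(\eta-t)(1-\eta t+\alpha t^2).
\]
On $[-1,\eta]$ we have $9\Phi''\ge10-6\alpha\eta^2>0$, so $\Phi$ is convex. By \eqref{eq:moments} and $\mu>1$,
\begin{align*}
9\,\E\Phi\{\delta(U)\}
&=6\eta^2+\eta^4\bigl[1+\alpha-\mu\{5-\alpha+(1+\alpha)\eta^2\}\bigr]\\
&\le6\eta^2+\eta^4\{\alpha(2-\eta^2)-4\}\ \le\ 6\eta^2+2\eta^4,
\end{align*}
because $\alpha(2-\eta^2)=(4-\eta^4)/(1-\eta)\le6$. Thus both $\E\Phi\{\delta(U)\}$ and $\Phi(\eta)=5\eta^2/9$ are at most $M=2\eta^2/(3-\eta^2)$. Lemma~\ref{lem:trunc}(a) gives
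\[
\tfrac59Q+\E\{\Delta R(U)\}\le Md.
\]
Since $A=d-(Q-\Gamma)$ and $1-M\ge4/9$, inequality \eqref{eq:compare} yields
\[
I\ge d-Q+\tfrac49\Gamma-\E\{\Delta R(U)\}
\ge(1-M)d-\tfrac49(Q-\Gamma)\ge(1-M)A.
\]
The result follows from $1/(1-M)=1+(\theta-1)^2/(6\theta)$.

\emph{Part (iii).} Return to $Z\in\{0,1\}$ and the original scale of $U$. By symmetry, assume $\theta>1$. Without censoring, $A\le1/4$ and
\[
I\ge J\ge\frac14\int_0^\infty\min(e^{-u},\theta e^{-\theta u})\,du
\ge\frac14\{1-\theta^{-1/(\theta-1)}\}\sim\frac{\log\theta}{4\theta}.
\]
For the reverse bound, let $X$ be Bernoulli$(1/2)$ and $f(X)=\beta X$. Then $S$ has conditional rate $\theta^{X+Z}$, so $A\ge\E\Var(Z\mid X+Z)=1/8$. Put $t_0=(\log\theta)/\theta$ and
\[
a(s)=\ind(s\le t_0)+\ind(s\le t_0/\theta).
\]
Given $X+Z=0,1,2$, the probability that $a(S)\ne X+Z$ is at most $t_0$, $t_0+1/\theta$ and $1/\theta$, respectively. Taking $h(X)=-X$ gives $I\le4(1+\log\theta)/\theta$.
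\end{proof}

\subsection*{Proof of Lemma~\ref{lem:mixture}}
\begin{proof}
(a) By rescaling, we may take $\varrho=1$. Summing the series gives
\[
Hb(t)=\frac1\zeta\int_0^tb(u)\{\log t-\log(t-u)\}\frac{du}u.
\]
Direct integration shows that
\begin{align*}
\int_u^\infty(t-1)e^{-t}\log t\,dt&=e^{-u}(1+u\log u),\\
\int_u^\infty(t-1)e^{-t}\log(t-u)\,dt&=e^{-u}(1-\gamma u).
\end{align*}
The difference is $\zeta ue^{-u}\ell(u)$. Fubini's theorem applies because $H|b|$ is moderate, and it gives (a).

(b) Let $\langle\cdot,\cdot\rangle_w$ and $|\cdot|_w$ be the inner product and norm of $L_2(w)$. Lemma~\ref{lem:hardy} and $w'\le0$ give $2\langle b,H_kb\rangle_w\ge(2-1/k)|H_kb|_w^2$. Hence
\[
2\langle b,Hb\rangle_w\ge\Sigma,
\qquad
\Sigma=\sum_{k\ge1}\frac{2-1/k}{\zeta k^2}|H_kb|_w^2.
\]
By the Cauchy--Schwarz inequality,
\[
|Hb|_w^2\le\Sigma\sum_{k\ge1}\frac1{\zeta k(2k-1)}=\frac{2\log2}{\zeta}\,\Sigma\le\frac67\Sigma.
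\]
The left side of (b) equals $2\langle b,Hb\rangle_w-|Hb|_w^2$, which is at least $\Sigma/7$. The claim follows from $\Sigma\ge|Hb|_w^2$, $\Sigma\ge|H_1b|_w^2/\zeta$ and $7\zeta<12$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
All lower bounds follow from Proposition~\ref{prop:lower}.

\emph{Parts (i) and (ii).} Center $Z$, which only multiplies $\lambda_0$ by a constant. Fix bounded $a$ and $h$, and write $\E_X$ for expectation given $X$. Define
\[
\xi=Z+v\beta\,\ell(W),
\qquad
b(s)=a(s)+h(X)+\frac{v\beta\{\log s+f(X)+\gamma\}}{\zeta(1+\kappa)}.
\]
Then $\E_X\xi^2=v(1+\kappa)$. Since $\log W=\log S+f(X)+\beta Z$,
\[
Z-a(S)-h(X)=\frac{\xi}{1+\kappa}-b(S).
\]
The function $b$ depends on $X$ only through an additive constant, so $\tilde a=b-Hb$ does not depend on $X$. Expanding the squares, with $a$, $\tilde a$, $b$ and $Hb$ evaluated at $S$, gives
\begin{align*}
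&\E_X(Z-\tilde a)^2-(1+\kappa)\E_X(Z-a-h)^2\\
&\qquad=2\E_X\{Z\,Hb+v\beta\,\ell(W)b\}-\E_X\{b^2-(b-Hb)^2\}-\kappa\E_Xb^2.
\end{align*}
For real $z$, let $\varphi(z)$ be the mean of $Hb$ under the exponential law with rate $e^{\beta z+f(X)}$. Differentiating the density and applying Lemma~\ref{lem:mixture}(a), we obtain
\[
\varphi'(Z)=\beta\,\E\{(1-W)Hb\mid Z,X\}=-\beta\,\E\{\ell(W)b\mid Z,X\}.
\]
Lemma~\ref{lem:mixture}(b), applied given $(Z,X)$, now yields
\begin{equation}
\E_X(Z-\tilde a)^2-(1+\kappa)\E_X(Z-a-h)^2
\le2\E_X\{Z\varphi(Z)-v\varphi'(Z)\}-\tfrac1{12}\E_X(Hb)^2.
\label{eq:stein}
\end{equation}

Here $|Hb(s)|$ is bounded by a multiple of $1+|\log s|$, so $\varphi$ and $\varphi'$ grow at most linearly. If $Z$ is normal, the identity $\E_X\{Z\varphi(Z)\}=v\E_X\varphi'(Z)$ of \citet{stein1981} shows that the right side of \eqref{eq:stein} is nonpositive. Averaging over $X$ and minimizing over $(a,h)$ gives $A\le(1+\kappa)I$. This proves (i).

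If $Z$ is binary, with values $-p$ and $q$, then
\[
\E_X\{Z\varphi(Z)-v\varphi'(Z)\}
=pq\{\varphi(q)-\varphi(-p)-q\varphi'(-p)-p\varphi'(q)\}.
\]
Its absolute value is at most $\sup_{[-p,q]}|\varphi^{(j)}|$ with $j=2$. For $p=1/2$, the error bound for the trapezoidal rule allows $j=3$.

The derivative $\varphi^{(j)}(z)$ is $\beta^j$ times the mean of $Hb(S)P_j(W)$ at treatment value $z$, for a fixed polynomial $P_j$. For $z\in[-p,q]$, the density of $S$ at treatment value $z$ is at most $e^{|\beta|}$ times the density in the arm with the lower hazard. It is therefore at most $e^{|\beta|}/\min(p,q)$ times the density of $S$ given $X$. For $|\beta|\le1$, the Cauchy--Schwarz inequality gives
\[
\sup_{[-p,q]}|\varphi^{(j)}|\le M_p|\beta|^j\{\E_X(Hb)^2\}^{1/2},
\]
where $M_p$ depends only on $p$. The right side of \eqref{eq:stein} is thus at most $12M_p^2\beta^{2j}$, and
\[
A\le(1+\kappa)I+12M_p^2\beta^{2j}.
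\]
Since $I\ge J$, part (ii) follows from \eqref{eq:J} with $d=1$.

\emph{Part (iii).} Take $Z\in\{0,1\}$. The logit of $\delta(u)$ is $\operatorname{logit}p+\beta-(\theta-1)u$. Uniformly in $u\ge0$, therefore,
\begin{equation}
\delta(u)=p+v\beta(1-u)+O\{\beta^2(1+u)^2\},
\qquad
u\delta'(u)=-v\beta u+O\{\beta^2(1+u)^2\}.
\label{eq:expand}
\end{equation}
All implied constants below depend only on $p$.

First suppose $\Pp\{\Lambda_0(C)>s\}=e^{-\nu s}$. Condition on $X$, and put
\[
t=(e^{f(X)}+\nu)S,
\qquad
\alpha=\frac{e^{f(X)}}{e^{f(X)}+\nu},
\qquad
\varrho=1+\alpha(\theta-1).
\]
Observed events have subdensity $\alpha\tilde w(t)$, where $\tilde w(t)=qe^{-t}+p\theta e^{-\varrho t}$. Since $U=t-\nu S\le t$, we may write
\[
\delta(U)=p+v\beta\{\nu S-\chi(t)\},
\qquad
\chi(t)=t-1+O\{|\beta|(1+t)^2\}.
\]
For bounded $a$ and $h$, define a moderate function $b$ and a function $\tilde a$ by
\[
a(S)+h(X)=p+v\beta\{\nu S-\ell(t)+b(t)\},
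\qquad
\tilde a=p+v\beta\{\nu S+b(t)-Hb(t)\}.
\]
Viewed as a function of $S$, $b$ depends on $X$ only through an additive constant. Hence $\tilde a$ is a function of $S$ alone. Expanding the squares gives
\begin{align}
&(v\beta)^{-2}\int\{(\delta-\tilde a)^2-(\delta-a-h)^2\}\tilde w\notag\\
&\qquad=\int(2\chi\ell-\ell^2)\tilde w+2\int(\ell b-\chi Hb)\tilde w-\int\{b^2-(b-Hb)^2\}\tilde w.
\label{eq:three}
\end{align}
The first term is $1/\zeta+O(|\beta|)$. For the second, Lemma~\ref{lem:mixture}(a) and $b=(tH_1b)'$ give
\[
\int\ell b\,e^{-\varrho t}dt
=\int\Bigl\{(\varrho t-1)Hb-\frac{\log\varrho}{\zeta}\,\varrho t\,H_1b\Bigr\}e^{-\varrho t}dt,
\]
and the same identity holds with $\varrho$ replaced by one. Let $K^2$ be the maximum in Lemma~\ref{lem:mixture}(b) for the weight $\tilde w$. By the Cauchy--Schwarz inequality, the second term in \eqref{eq:three} is $O(|\beta|K)$. The third, including its sign, is at most $-K^2/12$. Thus \eqref{eq:three} is at most $1/\zeta+O(|\beta|)$.

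Multiply by $\alpha$, average over $X$, and use \eqref{eq:pyth} and $\int\tilde w=1+O(|\beta|)$. This gives
\begin{equation}
A\le\norm{Z-a(S)-h(X)}^2+(v\beta)^2\{1/\zeta+O(|\beta|)\}d.
\label{eq:expcens}
\end{equation}
When $C$ is independent of $X$, the minimizer defining $A$ is $\E(Z\mid S)$, whatever the law of $C$. So $A$, $d$ and the squared norm in \eqref{eq:expcens} are all linear in that law, and \eqref{eq:expcens} extends to mixtures over $\nu$. Minimize over $(a,h)$, divide by $I\ge J$, and apply \eqref{eq:J}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cens}}
\begin{proof}
\emph{Upper bound.} Apply Lemma~\ref{lem:compare} with $k=6/5$ and $\rho=2/11$. Bounding $\Gamma$ with a constant function gives
\[
A-I\le\tfrac{40}{121}\norm{\delta(U)-p-0.08v\beta}^2+\E\{\Delta R(U)\}.
\]
By \eqref{eq:expand}, we can choose $c$ so that
\[
(1-\rho)\delta-\rho u\delta'/k-c=-\tfrac23v\beta(u-0.36)+O\{\beta^2(1+u)^2\}.
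\]
Also, $-w'/w=1+O(|\beta|)$ uniformly in $u$. Hence $A-I\le(v\beta)^2\E\{\Delta F_\beta(U)\}$, where $F_\beta=F+O\{|\beta|(1+u)^4\}$ and
\[
F(u)=\frac{40}{121}(u-0.92)^2+\frac8{15}\,\frac{(u-0.36)^2}{u+0.2}.
\]
The last ratio equals $u-0.92+0.3136/(u+0.2)$, so $F$ is convex. We have $F(0)<0.6255$. The series for the exponential integral gives
\[
\int_0^\infty\frac{e^{-u}}{u+0.2}\,du
=e^{0.2}\Bigl\{\log5-\gamma-\sum_{j\ge1}\frac{(-0.2)^j}{j\cdot j!}\Bigr\}<1.494.
\]
Consequently,
\[
\int_0^\infty Fe^{-u}\,du<\frac{40}{121}(1.0064)+\frac8{15}(0.08+0.3136\times1.494)<0.6255.
\]
Lemma~\ref{lem:trunc}(b) and \eqref{eq:J} give $A/I\le1+v\beta^2\{0.6255+O(|\beta|)\}$, uniformly over designs.

\emph{Lower bound.} Let $X=(X_1,L)$, with $X_1$ uniform on $[-x_0,x_0]$ and $L\in\{\epsilon,\infty\}$ independent of $X_1$. Take $f(X)=X_1$, $\Lambda_0(t)=t$ and $C=Le^{-X_1}$, so that $\Delta=\ind(U\le L)$. Choose the law of $L$ so that, at $\beta=0$, a fraction $\omega=0.015$ of observed events have $L=\epsilon$.

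The law of $(Z,U,L)$ does not depend on $x_0$. The total variation argument in the proof of Proposition~\ref{prop:lower}, applied to $(Z,\Delta,\log S)$, shows that $A\to d\Var(Z\mid\Delta=1)$ as $x_0\to\infty$. Every variable $G=c\log U+h(L)$ is additive in $S$ and $X$. Regressing $Z$ on a nonconstant $G$ therefore gives
\[
\cE(\beta)\ge\{1-\operatorname{Corr}^2(Z,G\mid\Delta=1)\}^{-1}.
\]
Let the subscript $0$ denote moments given $\Delta=1$ at $\beta=0$. By \eqref{eq:expand},
\[
\Cov(Z,G\mid\Delta=1)=\Cov\{\delta(U),G\mid\Delta=1\}=-v\beta\Cov_0(U,G)+o(\beta).
\]
So the lower limit in the theorem is at least $\Cov_0(U,G)^2/\Var_0(G)$. The maximum of this expression over $G$ is
\[
\Var_0\{\E_0(U\mid L)\}+\frac{\{\E_0\Cov_0(U,\log U\mid L)\}^2}{\E_0\Var_0(\log U\mid L)}.
\]
Given $L=\infty$, the conditional mean, covariance and variance in this display are $1$, $1$ and $\zeta$. Given $L=\epsilon$, they tend to $0$, $0$ and $1$ as $\epsilon\to0$, because the density of $U/\epsilon$ converges uniformly to one on $(0,1)$. The display therefore tends to
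\[
\omega(1-\omega)+\frac{(1-\omega)^2}{\omega+(1-\omega)\zeta}>0.01477+0.59331>0.608.
\qedhere
\]
\end{proof}

\section{Details for arbitrary censoring}
\label{app:trunc}

By \eqref{eq:r}, censoring truncates $U$ at an independent random point. The following lemma gives bounds that hold at every truncation point.

\begin{lemma}
\label{lem:trunc}
\begin{enumerate}[label=(\alph*)]
\item Let $w$ be a probability density on $(0,\infty)$, and let $F=\Phi\circ g$ with $\Phi$ convex and $g$ monotone on $[0,\infty)$. If $F$ is $w$-integrable, $F(0)\le M$ and $\int_0^\infty Fw\le M$, then $\int_0^r(F-M)w\le0$ for every $r$. In particular, if $w$ is the density of $U$, then $\E\{\Delta F(U)\}\le Md$.
\item Let $Z$ be Bernoulli$(p)$. Let $F$ be convex and of polynomial growth, with $F(0)\le M$ and $\int_0^\infty Fe^{-u}du\le M$. Suppose $F_\beta=F+O\{|\beta|(1+u)^j\}$ for some $j$. Then, as $\beta\to0$,
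\[
\E\{\Delta F_\beta(U)\}\le\{M+O(|\beta|)\}d
\]
uniformly over designs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{u:F(u)\le M\}$ is an interval containing zero. As a function of $r$, the integral starts at zero and is nonincreasing on that interval. After that it is nondecreasing, and its limit is nonpositive. The last assertion follows by averaging over $r$ in \eqref{eq:r}.

(b) For small $|\beta|$,
\[
(F_\beta-M)w=(F-M)e^{-u}+O(|\beta|e^{-u/2}).
\]
By (a), the integral of the first term over $[0,r]$ is nonpositive. The integral of the second is $O\{|\beta|\min(r,1)\}$, while $\int_0^rw$ is at least a fixed positive multiple of $\min(r,1)$. Now average over $r$.
\end{proof}

Since $J=\E[\Delta\delta(U)\{1-\delta(U)\}]$, part (b) with $F_\beta=\pm\delta(1-\delta)$ and $F=M=\pm v$ gives, uniformly over designs,
\begin{equation}
J=vd\{1+O(|\beta|)\}.
\label{eq:J}
\end{equation}

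\end{document}
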